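\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[boxruled,vlined]{algorithm2e}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}

\title{$(m,k)$--firm constraints and sporadic releases: the asymptotic utilization bound of online scheduling, and an exact test for $(1,k)$--firm unit jobs with a common deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online non-preemptive scheduling of $n$ sporadic $(m,k)$--firm tasks on one processor. For implicit deadlines, let $U=\sum_i m_iC_i/(k_iT_i)$ and $\beta=\max_i C_i/\min_i T_i$. As $\beta\to0$, the best bound on $U$ that an online scheduler can guarantee is $n^{-(1+o(1))\beta}$ if $\beta\ln n\to\infty$, and it tends to $1$ if and only if $\beta\ln n\to0$. A scheduler built in polynomial time attains these asymptotics. It follows that, for implicit deadlines and $\beta\le1$, the optimal speedup factor against clairvoyant scheduling is $(1+o(1))\ln n/\ln\ln n$. The Distance Based Priority (DBP) scheduler needs speed $\Omega(\sqrt n)$, whatever its initial $k$-sequences.

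The impossibility results for general schedulers come from an exact test. Tasks with unit jobs, a common relative deadline $M$, periods at least $M$ and $(1,k_i)$--firm constraints can be scheduled online if and only if they can be split into at most $M$ groups, none larger than the least $k_i$ it contains. This is checked in $O(n\log n)$ operations. For the same systems with arbitrary $m_i$ we give a test that is exact up to a factor $6$ in speed.
\end{abstract}

\section{Introduction}

An $(m,k)$--firm task, in the sense of Hamdaoui and Ramanathan~\cite{HR}, may lose jobs provided that every $k$ successive jobs include $m$ that are on time. The purpose of the model is to save capacity. In the long run a task of utilization $C/T$ needs only the share $(m/k)(C/T)$ of the processor or network link, and one would like to admit tasks until these shares add up to nearly one.

Goossens~\cite{Goossens} showed that, for periodic tasks under the DBP scheduler, success depends on how the recent histories of the tasks, their $k$-sequences, are aligned at time $0$. He gave an exact test by simulation, and left open both the choice of the initial $k$-sequences and the extension to sporadic tasks. The two questions are linked. A sporadic task keeps its $k$-sequence while it is silent, so the environment can realign the histories again and again. We determine how much capacity this costs the best possible scheduler.

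\paragraph{Related research.}
The literature offers fixed patterns of mandatory jobs~\cite{QH}, sufficient conditions for DBP~\cite{Li} and history-based heuristics~\cite{Kluge}. Utilization guarantees for periodic tasks have been studied under the related window constraints~\cite{WP,MW}. The periodic case $C_i=T_i=m_i=1$ is pinwheel scheduling~\cite{Holte}. There, utilization $5/6$ always suffices~\cite{Kawamura}, and feasibility is PSPACE-complete~\cite{Fotakis}.

The closest work on sporadic tasks is that of Choi et al.~\cite{Choi} and Moyano et al.~\cite{Moyano}, who give sufficient tests for particular schedulers based on priority classes of jobs. We know of no earlier result that determines the utilization bound or the speedup factor of the best online scheduler for sporadic $(m,k)$--firm tasks. For hard tasks on several processors, Fisher et al.~\cite{FGB} separate online from clairvoyant scheduling, and Bonifaci and Marchetti-Spaccamela~\cite{BM} treat online schedulability as a finite game, as we do. The carpool problem~\cite{FW,Ajtai} also has an adversary who chooses the participants of each round. Its objective is a cumulative imbalance, and it has no individual sliding windows.

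\paragraph{This research.}
We obtain three results.
\begin{enumerate}
\item[(i)] For unit jobs with a common constrained deadline and $(1,k_i)$--firm constraints, we give an exact $O(n\log n)$ test and an optimal online scheduler (Theorem~\ref{thm:exact}). With arbitrary $m_i$ we lose a factor $6$ in speed (Theorem~\ref{thm:six}).
\item[(ii)] For implicit deadlines and arbitrary $C_i,T_i,m_i,k_i$, let $\beta=\max C_i/\min T_i$ tend to $0$. The best online utilization bound is $n^{-(1+o(1))\beta}$ when $\beta\ln n\to\infty$, and it tends to $1$ exactly when $\beta\ln n\to0$ (Theorem~\ref{thm:bound}).
\item[(iii)] For implicit deadlines and $\beta\le1$, the best online speedup factor against clairvoyant scheduling is $(1+o(1))\ln n/\ln\ln n$ (Corollary~\ref{cor:speed}). In particular, no constant speed is enough.
\end{enumerate}
The negative halves of these results hold for every online scheduler, with any memory and any initial $k$-sequences, and even with preemption. They rest on an induction that freezes tasks one miss away from failure (Theorem~\ref{thm:obstruction}). The positive halves use some classical tools, which we credit where they appear.

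\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:study} illustrates the effect of sporadic releases. Section~\ref{sec:safe} proves the combinatorial theorem behind the negative results. Section~\ref{sec:exact} gives the exact test, and Section~\ref{sec:bound} the utilization bound and the speedup factor. Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and assumptions}\label{sec:model}

A system consists of tasks $\tau_1,\dots,\tau_n$ with positive integer parameters $C_i$, $D_i\le T_i$ and $m_i\le k_i$. Task $\tau_i$ releases jobs at non-negative integer instants at least $T_i$ apart. A job is \emph{served} if it runs for $C_i$ time units without interruption within $D_i$ units of its release. Otherwise it is \emph{missed} and dropped. Among any $k_i$ consecutive jobs of $\tau_i$, at least $m_i$ must be served. Only jobs that are actually released count in this requirement. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$. We write
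\[
U=\sum_{i=1}^n\frac{m_i}{k_i}\,\frac{C_i}{T_i},\qquad
\beta=\frac{\max_i C_i}{\min_i T_i},
\]
and call them the \emph{utilization} and the \emph{granularity}. Running at integer speed $s$ means dividing the time unit by $s$, that is, replacing $T_i,D_i$ by $sT_i,sD_i$.

\begin{Definition}[Feasible and schedulable systems]
A system is \emph{feasible} if every legal release pattern, known in advance, admits a schedule satisfying all constraints. It is \emph{schedulable} if a single deterministic \emph{online} scheduler satisfies them for all legal patterns. The decisions of an online scheduler at time $t$ depend only on the task parameters and the releases up to $t$.
\end{Definition}

A scheduler may idle and may use unbounded memory. Initial $k$-sequences are simply part of its initial memory.

Periodic releases show that feasibility implies $U\le1$. Schedulability also implies $\beta\le1$. Indeed, if $C_j>T_i$ with $j\ne i$, one can release $\tau_j$ periodically and release $\tau_i$ one unit after each start of a job of $\tau_j$. Then $\tau_i$ is never served.

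\begin{Definition}[$M$-system]
An \emph{$M$-system} has $C_i=1$ and $D_i=M\le T_i$ for all $i$. A \emph{round} is the simultaneous release of one job by each task of some set, at a multiple of $\max_i T_i$.
\end{Definition}

Any sequence of rounds is legal, and at most $M$ jobs of each round are served. Our negative results for general online schedulers use nothing else about the processor, so they also hold with preemption.

\section{Study of sporadic releases}\label{sec:study}

\subsection{No initial $k$-sequences rescue DBP}

Whenever the processor is free, DBP starts a pending job whose task has the least \emph{distance}, the number of further consecutive misses that would violate its constraint. If $m_i=1$ and $\tau_i$ has missed $x_i$ jobs since it was last served, the distance is $k_i-x_i$.

\begin{Observation}\label{obs:dbp}
Let $K<K'$. Consider the implicit-deadline $M$-system with $M$ tasks that are $(1,K)$--firm and $MK+1$ tasks that are $(1,K')$--firm. DBP fails on it for all initial $k$-sequences and all tie-breaking rules.
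\end{Observation}

\begin{proof}
Release each task once on its own, so that it is served. Then release all tasks in every round. During the first $K'-K$ of these rounds, the tasks of the second kind have distance above $K$, so they all miss. At most $MK$ of them are served in the next $K$ rounds. One of them therefore misses $K'$ jobs in a row.
\end{proof}

As $K'$ grows, $U$ tends to $1/K$, which is about $1/(\beta n)$. Now take $K=M=2s$ and $K'\ge n$. Theorem~\ref{thm:exact} will show that the same constraints are schedulable with $D_i=T_i=2$. Hence DBP can fail at speed $s$ on a schedulable system of $4s^2+2s+1$ tasks.

\subsection{Every scheduler can fail at a low utilization}

\begin{Example}
Let $C_i=D_i=T_i=1$. Task $\tau_0$ is $(1,K)$--firm and tasks $\tau_1,\dots,\tau_K$ are $(1,K')$--firm, so $U=1/K+K/K'$ can be arbitrarily small. Whenever the current run of misses of $\tau_0$ has length $j-1$, release $\tau_0$ and $\tau_j$. Suppose that $\tau_0$ never fails, and let $j$ be the largest index used infinitely often. Serving $\tau_j$ brings the run of misses of $\tau_0$ to length $j$, which happens only finitely often. So $\tau_j$ fails, however large $K'$ is.
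\end{Example}

Doubling the speed repairs this example. To treat all speeds we must understand rounds in which $M$ jobs can be served.

\section{The structure of safe sets}\label{sec:safe}

Fix $M\ge1$. Let $V$ be a finite set of tasks, each with a non-negative integer \emph{tolerance} $k_v$. A vector $x\in\mathbb N^V$ records the current run of misses of each task. If the set $S$ is released and $A\subseteq S$ is served, the next vector $x[S,A]$ equals $0$ on $A$, equals $x_v+1$ on $S\setminus A$, and equals $x_v$ outside $S$.

\begin{Definition}[Safe set]
A non-empty set $W$ of vectors with $0\le x_v\le k_v-1$ for all $v$ is \emph{safe} if, for all $x\in W$ and $S\subseteq V$, some $A\subseteq S$ with $|A|\le M$ has $x[S,A]\in W$. Task $v$ is \emph{critical} in $x$ if $x_v=k_v-1$.
\end{Definition}

\begin{Lemma}\label{lem:safe}
\begin{enumerate}
\item[(a)] A schedulable $M$-system has a safe set for the tolerances $k_1,\dots,k_n$.
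\item[(b)] A vector of a safe set has at most $M$ critical tasks.
\item[(c)] Let $W$ be safe, $y\in W$ and $R\subseteq V$. The vectors of $W$ that agree with $y$ on $R$, restricted to $V\setminus R$, form a safe set for $V\setminus R$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Take all vectors that a correct online scheduler reaches after finite sequences of rounds. Since $m_i\ge1$, they satisfy $x_i\le k_i-1$. Any sequence can be extended by any round without changing the earlier decisions.

(b) Otherwise, release the critical tasks. One of them is not served and reaches $k_v$.

(c) A round with $S\cap R=\emptyset$ does not change the coordinates in $R$.
\end{proof}

\begin{Definition}[Obstruction]
An \emph{obstruction} consists of disjoint, possibly empty sets $Q_1,\dots,Q_p\subseteq V$, integers $0\le\kappa_1<\dots<\kappa_p$, and positive integers $\mu_1,\dots,\mu_p$ of sum $M+1$, such that $k_v\le\kappa_j$ for $v\in Q_j$ and
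\begin{equation}\label{eq:obs}
\sum_{i\le j}|Q_i|\;>\;\sum_{i\le j}\mu_i\kappa_i-\kappa_j\qquad(1\le j\le p).
\end{equation}
\end{Definition}

\begin{Theorem}[Obstructions exclude safe sets]\label{thm:obstruction}
A set of tasks with an obstruction has no safe set.
\end{Theorem}

\begin{proof}
Suppose that some set of tasks has both a safe set $W$ and an obstruction, and choose such a counterexample with $\sum_j\kappa_j$ least. By Lemma~\ref{lem:safe}(c) we may assume $V=\bigcup_jQ_j$. Raising tolerances keeps $W$ safe, so we may also assume $k_v=\kappa_j$ on $Q_j$. By~\eqref{eq:obs}, $Q_1$ is not empty. Since $W$ is not empty either, $\kappa_1\ge1$.

\emph{Freezing.} Examine the tasks one at a time: first those of $Q_p$, then those of $Q_{p-1}$, and so on. Maintain a non-empty set $W'$, initially $W$. If the examined task is critical in some vector of $W'$, \emph{freeze} it and keep in $W'$ only the vectors in which it is critical. Otherwise leave $W'$ unchanged. At every moment:
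\begin{itemize}
\item $W'$ is the set of all vectors of $W$ in which every frozen task is critical;
\item a task that was examined and not frozen is critical in no vector of $W'$.
\end{itemize}
Let $f_j$ be the number of tasks frozen in $Q_j$. Lemma~\ref{lem:safe}(b), applied at the end, gives $\sum_jf_j\le M$.

\emph{Choosing where to stop.} Put $\sigma_j=\sum_{i\le j}(f_i-\mu_i)$, so that $\sigma_0=0$ and $\sigma_p\le-1$. As in the cycle lemma~\cite{DM}, let $\ell$ be the last index in $\{0,\dots,p\}$ at which $\sigma$ is maximal. Then $\ell<p$ and
\begin{equation}\label{eq:ballot}
\sum_{\ell<i\le j}f_i\;\le\;\sum_{\ell<i\le j}\mu_i-1\qquad(\ell<j\le p).
\end{equation}

\emph{A smaller counterexample.} Go back to the moment at which exactly $Q_p,\dots,Q_{\ell+1}$ had been examined, and let $R$ be the set of tasks frozen by then. Put $Q'_j=Q_j\setminus R$. Put $\kappa'_j=\kappa_j$ for $j\le\ell$ and $\kappa'_j=\kappa_j-1$ for $j>\ell$. By Lemma~\ref{lem:safe}(c) and the two invariants, the restriction of $W'$ to $V\setminus R$ is safe when the tasks of $Q'_j$ have tolerance $\kappa'_j$.

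We check~\eqref{eq:obs} for $Q'_j,\kappa'_j,\mu_j$. Nothing changes for $j\le\ell$. For $j>\ell$, the left side drops by $\sum_{\ell<i\le j}f_i$ and the right side drops by $\sum_{\ell<i\le j}\mu_i-1$. By~\eqref{eq:ballot}, the inequality still holds.

The $\kappa'_j$ are non-negative and strictly increasing, except that possibly $\ell\ge1$ and $\kappa'_\ell=\kappa'_{\ell+1}$. In that case merge these two classes and add their multiplicities $\mu$. The inequality for the merged class is the one already checked for $\ell+1$, and the others are unaffected. We obtain a counterexample with a smaller $\sum_j\kappa_j$, a contradiction.
\end{proof}

\section{Exact schedulability test}\label{sec:exact}

\subsection{Sharing a slot}

In an $M$-system, \emph{slot} $j$ consists of the time units congruent to $j$ modulo $M$. The window of every job contains exactly one time unit of each slot. If a group of tasks is given a slot, each of its jobs thus makes one \emph{request}, at that time unit, and one request per time unit can be served. We use the familiar least-recently-served rule, applied to tokens.

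\begin{Lemma}\label{lem:tokens}
Let the tasks of a group have positive integer weights $w_i$ with $\sum_iw_i\le\kappa$. Using one slot, an online scheduler can make every task $\tau_i$ of the group $(w_i,\kappa)$--firm.
\end{Lemma}

\begin{proof}
Keep a list of tokens, $w_i$ of them owned by $\tau_i$. At each time unit of the slot, take the first token whose owner makes a request, serve that request, and move the token to the end.

Suppose that fewer than $w_i$ of some $\kappa$ consecutive jobs of $\tau_i$ are served. Then some token $z$ of $\tau_i$ is never moved to the end during that time. Each miss of $\tau_i$ moves a token of another task from ahead of $z$ to behind $z$, where it stays. So there are at most $\kappa-w_i$ misses, a contradiction.
\end{proof}

\subsection{Exact algorithm}

Number the tasks so that $k_1\le\dots\le k_n$. Let $b_1=1$, and let $b_{j+1}=b_j+k_{b_j}$ as long as $b_j\le n$. Let $\chi$ be the number of indices $j$ with $b_j\le n$. The $j$th \emph{greedy group} consists of the tasks $\tau_i$ with $b_j\le i<b_{j+1}$. Its size is at most its least tolerance $k_{b_j}$. The same recurrence appears in Murphy's lower bound for the independence number of a graph~\cite{Murphy}.

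\begin{algorithm}[ht]
\KwIn{an $M$-system with $m_i=1$ for all $i$}
\KwOut{whether it is schedulable}
sort the tasks so that $k_1\le\dots\le k_n$\;
$b:=1$; $\chi:=0$\;
\While{$b\le n$}{
  $b:=b+k_b$\;
  $\chi:=\chi+1$\;
}
\Return{$(\chi\le M)$}\;
\caption{Exact test for online schedulability.\label{algo}}
\end{algorithm}

\begin{Theorem}[Exact test]\label{thm:exact}
For an $M$-system with $m_i=1$ for all $i$, the following are equivalent:
\begin{enumerate}
\item[(a)] the system is schedulable;
\item[(b)] $\chi\le M$;
\item[(c)] the tasks can be split into at most $M$ groups $G$, each with $|G|\le\min_{\tau_i\in G}k_i$.
\end{enumerate}
Thus Algorithm~\ref{algo} decides schedulability in $O(n\log n)$ operations.
\end{Theorem}

\begin{proof}
The greedy groups show that (b) implies (c). If (c) holds, give each group $G$ a slot and apply Lemma~\ref{lem:tokens} with $w_i=1$ and $\kappa=|G|$. This gives (a).

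Now let $\chi>M$. Let $\kappa_1<\dots<\kappa_p$ be the distinct values among $k_{b_1},\dots,k_{b_{M+1}}$, and let $\mu_1,\dots,\mu_p$ be their multiplicities. With $\kappa_0=0$, put $Q_j=\{\tau_i:\kappa_{j-1}<k_i\le\kappa_j\}$. For $t=\mu_1+\dots+\mu_j$ we have $k_{b_t}=\kappa_j$, so $Q_1\cup\dots\cup Q_j$ contains the first
\[
b_t=1+\sum_{i\le j}\mu_i\kappa_i-\kappa_j
\]
tasks. This is an obstruction. By Theorem~\ref{thm:obstruction} there is no safe set, and by Lemma~\ref{lem:safe}(a) the system is not schedulable.
\end{proof}

The periods play no role in the test. The same proof applies to $M$ identical channels with $C_i=D_i=1$, a channel replacing a slot. For $M=1$ the test reads $\min_ik_i\ge n$, whereas the periodic problem with $T_i=1$ is PSPACE-complete~\cite{Fotakis}.

When the test fails, random releases are enough to cause violations.

\begin{Corollary}
Consider an $M$-system with $\chi>M$, and let each task join each round independently with probability $1/2$. With probability one, any online scheduler, even a randomized one, violates a constraint infinitely often.
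\end{Corollary}

\begin{proof}
Let $W_0$ be the set of all $N=\prod_ik_i$ vectors with $0\le x_i\le k_i-1$. Let $W_{t+1}$ be the set of $x\in W_0$ from which every round has an answer leading into $W_t$. These sets decrease. If $W_{t+1}=W_t\ne\emptyset$ then $W_t$ is safe, which the previous proof excludes. Hence $W_N=\emptyset$. So an adaptive adversary, starting at any time and counting only new misses, can make some $\tau_i$ miss $k_i$ jobs in a row within $N$ rounds. In each successive phase of $N$ rounds, whatever the past, the random releases follow this adversary with probability at least $2^{-nN}$.
\end{proof}

\subsection{Arbitrary values of $m_i$}

\begin{Theorem}\label{thm:six}
Consider any $M$-system and let $\rho=\sum_im_i/k_i$. The condition $\max(\chi,\rho)\le M$ is necessary for schedulability, and the condition $2\chi+4\rho\le M$ is sufficient. In particular, the first condition is sufficient at speed $6$.
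\end{Theorem}

\begin{proof}
An $(m_i,k_i)$--firm task is $(1,k_i)$--firm, so Theorem~\ref{thm:exact} gives $\chi\le M$. Releasing all tasks in each of $\prod_ik_i$ rounds gives $\rho\le M$.

For sufficiency, take a greedy group $G$ with least tolerance $\kappa\ge|G|$, and let $\rho_G$ be its part of $\rho$. For $\tau_i\in G$ put
\[
w_i=\min\left(\kappa,\left\lceil\frac{m_i}{\lfloor k_i/\kappa\rfloor}\right\rceil\right)\le1+2\kappa\,\frac{m_i}{k_i}.
\]
A $(w_i,\kappa)$--firm task is $(m_i,k_i)$--firm. This is clear if $w_i=\kappa$, and otherwise it holds because $k_i$ consecutive jobs contain $\lfloor k_i/\kappa\rfloor$ disjoint windows of length $\kappa$.

Pack the weights by first fit into bins of capacity $\kappa$. Any two bins together hold more than $\kappa$, so the number of bins is at most $\max(1,2\sum_{\tau_i\in G}w_i/\kappa)\le2+4\rho_G$. All groups together use at most $2\chi+4\rho$ bins. Give each bin a slot and apply Lemma~\ref{lem:tokens}.
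\end{proof}

\section{The utilization bound}\label{sec:bound}

In this section deadlines are implicit and all other parameters are arbitrary.

\begin{Definition}[Online utilization bound]
$U^*(n,\beta)$ is the supremum of the numbers $u\in[0,1]$ such that every implicit-deadline system with at most $n$ tasks, granularity at most $\beta$ and utilization at most $u$ is schedulable.
\end{Definition}

\subsection{Unschedulable systems of low utilization}

\begin{Lemma}\label{lem:hard}
For every integer $M\ge1$ and real $a>1$ there is an unschedulable implicit-deadline $M$-system with $m_i=1$, with at most $2a^{M+1}/(a-1)$ tasks, and with
\[
MU=\sum_i\frac1{k_i}\le\frac Ma+\frac1{a-1}.
\]
\end{Lemma}

\begin{proof}
For $0\le j\le M$, class $j$ has $n_j=\lceil a^j\rceil\le2a^j$ tasks, which gives the bound on their number. The tolerance is $n_{j+1}$ in class $j<M$, and a large $K\ge n_M$ in class $M$. Number the tasks class by class. By induction, $b_{j+1}=n_0+\dots+n_j$ is the index of the last task of class $j$. Hence $\chi=M+1$, and Theorem~\ref{thm:exact} applies. Finally,
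\[
\sum_i\frac1{k_i}\le\sum_{j<M}\frac{a^j+1}{a^{j+1}}+\frac{n_M}K=\frac Ma+\frac{1-a^{-M}}{a-1}+\frac{n_M}K,
\]
which is within the stated bound for $K$ large enough.
\end{proof}

\subsection{A matching scheduler}

Our scheduler groups tasks with similar periods and similar ratios $m_i/k_i$. Each group receives a strictly periodic block of time, long enough for $h$ of its jobs. The first lemma shares a block among the tasks of a group.

\begin{Lemma}[Rotation]\label{lem:rotation}
Let $1\le h\le g$ be integers. Suppose that at each step an arbitrary subset of a group of at most $g$ tasks makes requests, of which $h$ can be served. There is an online rule that serves at least $\lfloor th/g\rfloor$ of any $t$ consecutive requests of each task. It thus satisfies every constraint with $m_i/k_i\le h/g$.
\end{Lemma}

\begin{proof}
The tasks carry distinct labels in $\{0,\dots,g-1\}$. Let $y_1<\dots<y_s$ be the labels of the requesting tasks. If $s\le h$, serve them all and keep the labels. Otherwise serve the $h$ tasks with the largest labels, and give the task labelled $y_j$ the label $y_{j+h}$, with indices taken cyclically in $\{1,\dots,s\}$.

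The label of a refused task grows by at least $h$. In a rotation, a served task passes from $y_{s-h+j}\le g-1-h+j$ to $y_j\ge j-1$ for some $1\le j\le h$. In both cases of the rule, then, a served task loses at most $g-h$. If $w$ of $t$ consecutive requests of a task are served, its label grows by at least $th-gw$. This is at most $g-1$, so $w>th/g-1$.
\end{proof}

The second lemma places the blocks. It is a standard packing of harmonic periods, in the manner of~\cite{Holte,HLH}. A \emph{chain} is a set of positive integers totally ordered by divisibility.

\begin{Lemma}[Table]\label{lem:table}
Let $F$ be a positive integer and let $\mathcal P$ be a union of $c$ chains of multiples of $F$. Let finitely many blocks have periods $P_b\in\mathcal P$ and integer lengths $L_b\le L$, with $L$ an integer. If
\[
\sum_b\frac{L_b}{P_b}+\frac{cL}F\le1,
\]
then one can find in polynomial time integer offsets $0\le o_b<P_b$ such that all the intervals $[o_b+tP_b,\,o_b+tP_b+L_b)$, $t\in\mathbb N$, are disjoint.
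\end{Lemma}

\begin{proof}
Cut time into frames of length $F$, and assign each block to one chain containing its period. If the blocks of a chain have $\sum L_b/P_b=u$, reserve for them a lane of width $\lfloor uF\rfloor+L$ at a fixed position in every frame. The lanes fit by hypothesis.

Fill each lane from the left, taking blocks by non-decreasing period. When block $b$ is considered, the loads of the lane repeat every $P_b/F$ frames and have average at most $uF$. Some residue class of frames modulo $P_b/F$ therefore has load at most $\lfloor uF\rfloor$. Append $b$ in all these frames. It fits, and it has the same position in each.

To find the class, refine the set of all frames modulo $P/F$ for the successive periods $P\le P_b$ of the blocks of the chain, always keeping a subclass of least average load. At each refinement, a placed block either contributes equally to all subclasses or meets at most one of them. With $B$ blocks placed, it is enough to compare $B+1$ subclasses, or all of them if there are fewer.
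\end{proof}

\begin{Theorem}[Sufficient test]\label{thm:sufficient}
Consider an implicit-deadline system with at most $n$ tasks, $n\ge2$, and granularity at most $\beta$. Let $\lambda>1$ be rational and $J=\lceil\log_\lambda n\rceil$. The system is schedulable if, for some integer $q\ge2$,
\begin{equation}\label{eq:coarse}
2q\lambda U+\Bigl(\frac q{q-1}(J+1)+2\Bigr)\beta\le1,
\end{equation}
or if, for some integer $h\ge1$,
\begin{equation}\label{eq:fine}
\Bigl(1+\frac1h\Bigr)\Bigl(1+\frac2h\Bigr)\lambda U+2h(h+1)(2J+2+h)\beta\le1.
\end{equation}
Given $\lambda$ and $q$ or $h$, the scheduler is built in polynomial time.
\end{Theorem}

\begin{proof}
Write $C=\max_iC_i$, $T=\min_iT_i$ and $r_i=m_i/k_i$. Suppose for now that we have an integer $h\ge1$, data $F,\mathcal P,c$ as in Lemma~\ref{lem:table}, a number $\gamma$, and periods $P_i\in\mathcal P$ such that
\begin{equation}\label{eq:round}
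P_i+hC\le T_i\le\gamma P_i\qquad\text{for all }i.
\end{equation}
Put $H=\sum_{P\in\mathcal P}1/P$.

\emph{Groups.} For each $P$, split the tasks with $P_i=P$ into classes as follows. Let $r$ be the largest $r_i$ among the remaining tasks. If $r>1/n$, the next class consists of the remaining tasks with $r_i>r/\lambda$. If $r\le1/n$, it consists of all remaining tasks. Since $\lambda^{-J}\le1/n$, there are at most $J+1$ classes for each $P$.

In a class with largest ratio $r$, let $g=\lfloor h/r\rfloor\ge h$. Sort its tasks by non-increasing $C_i$ and cut the list into groups of $g$ tasks, the last one possibly smaller. Give each group a block of period $P$ whose length is $h$ times its largest $C_i$.

\emph{Execution.} Assume that the blocks have been placed. A job makes its request at the first start of its group's block at or after its release. As $T_i\ge P_i$, a task makes at most one request per start. Lemma~\ref{lem:rotation} selects at most $h$ jobs, which run one after another in the block. They finish less than $P_i+hC\le T_i$ after their release. Since $r_i\le r\le h/g$, every constraint holds.

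\emph{Total length.} We use the shifting argument of linear grouping~\cite{FL}. The first block of a class has length at most $hC$. Further blocks exist only if $g<n$, hence only if $r>1/n$. In that case every task of the class satisfies
\[
\frac hg\le\frac{g+1}g\,r\le\Bigl(1+\frac1h\Bigr)\lambda r_i .
\]
The largest $C_i$ of a later group is at most the average $C_i$ of the group $G$ before it. Its block thus has length at most $(1+1/h)\lambda\sum_{\tau_i\in G}r_iC_i$. Summing and using~\eqref{eq:round}, we see that Lemma~\ref{lem:table} applies with $L=hC$ provided that
\begin{equation}\label{eq:master}
\Bigl(1+\frac1h\Bigr)\lambda\gamma U+hC\Bigl((J+1)H+\frac cF\Bigr)\le1.
\end{equation}

\emph{Parameters under~\eqref{eq:coarse}.} Here $\beta<1$. Take $h=1$, $F=T-C$ and $\mathcal P=\{q^jF:j\ge0\}$, so that $c=1$ and $H=q/((q-1)F)$. Let $P_i$ be the largest element of $\mathcal P$ not exceeding $T_i-C$. Then $(1-\beta)T_i\le T_i-C<qP_i$, so~\eqref{eq:round} holds with $\gamma=q/(1-\beta)$. Also $C/F\le\beta/(1-\beta)$. After multiplication by $1-\beta$, inequality~\eqref{eq:master} follows from~\eqref{eq:coarse}.

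\emph{Parameters under~\eqref{eq:fine}.} Here $2h(h+1)\beta\le1$, so $T\ge h+1$. Take
\[
F=\Bigl\lfloor\frac T{h+1}\Bigr\rfloor\ge\frac T{2(h+1)},\qquad
\mathcal P=\{a2^jF:\ a,j\in\mathbb N,\ h\le a<2h\},
\]
a rounding of the kind used in~\cite{Gasieniec}. Then $c=h$, $H\le2/F$ and $hC/F\le2h(h+1)\beta\le1$. Let $P_i$ be the largest element of $\mathcal P$ not exceeding $T_i-F$. It exists because $T_i-F\ge hF$. The next element of $\mathcal P$ is at most $(1+1/h)P_i$, and $F\le P_i/h$. So~\eqref{eq:round} holds with $\gamma=1+2/h$, and~\eqref{eq:master} follows from~\eqref{eq:fine}.
\end{proof}

Replacing each $T_i$ by $D_i$ makes Theorem~\ref{thm:sufficient} a sufficient test for constrained deadlines as well.

\subsection{The bound and the speedup factor}

\begin{Theorem}[Online utilization bound]\label{thm:bound}
Let $n\ge2$ and $0<\beta\le1$.
\begin{enumerate}
\item[(a)] We have $U^*(n,\beta)\le12\,n^{-\beta/(1+\beta)}$. If $30\beta\le\varepsilon\le1/4$, we also have
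\[
U^*(n,\beta)\ge\frac{\varepsilon^2}{12}\,n^{-(1+2\varepsilon)\beta}.
\]
Hence $U^*(n,\beta)=n^{-(1+o(1))\beta}$ when $\beta\to0$ and $\beta\ln n\to\infty$.
\item[(b)] We have $U^*(n,\beta)\ge1-O\bigl((\beta\ln n)^{1/4}\bigr)$. Along any sequence with $\beta\to0$, $U^*(n,\beta)$ tends to $1$ if and only if $\beta\ln n\to0$.
\end{enumerate}
The scheduler of Theorem~\ref{thm:sufficient} achieves both lower bounds.
\end{Theorem}

\begin{proof}
Let $M=\lceil1/\beta\rceil\le(1+\beta)/\beta$. An $M$-system has granularity at most $\beta$.

(a) Put $a=(n/4)^{1/M}$. If $a\ge2$, Lemma~\ref{lem:hard} gives an unschedulable system with at most $4a^M=n$ tasks and $U\le3/a$. If $a<2$, then $U^*\le1<3/a$. In both cases $U^*\le3/a\le12\,n^{-1/M}$, which gives the upper bound.

For the lower bound, use~\eqref{eq:coarse} with
\[
q=\lceil1/\varepsilon\rceil+1\le\frac3{2\varepsilon},\qquad
\lambda=\bigl\lceil n^{(1+2\varepsilon)\beta}\bigr\rceil\le2n^{(1+2\varepsilon)\beta}.
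\]
Then $q/(q-1)\le1+\varepsilon$ and $J+1\le2+1/((1+2\varepsilon)\beta)$. The second term of~\eqref{eq:coarse} is at most
\[
\frac{1+\varepsilon}{1+2\varepsilon}+5\beta\le1-\frac{2\varepsilon}3+\frac\varepsilon6=1-\frac\varepsilon2 .
\]
The first term is at most $(6/\varepsilon)n^{(1+2\varepsilon)\beta}U$, which is at most $\varepsilon/2$ when $U$ is within the stated bound. For the asymptotic formula, take logarithms, divide by $\beta\ln n$, pass to the limit with $\varepsilon$ fixed, and then let $\varepsilon\to0$.

(b) We may assume $x=\beta\ln n\le1$. Use~\eqref{eq:fine} with $h=\lceil x^{-1/4}\rceil$ and $\lambda=1+1/h$. Then $J\le2h\ln n+1$, so the second term is $O(h^3x)=O(x^{1/4})$. The coefficient of $U$ is $1+O(x^{1/4})$. This proves the lower bound, and hence the ``if'' part.

Conversely, suppose that $\beta\to0$ and that $\beta\ln n\ge\delta>0$ along a subsequence. Apply Lemma~\ref{lem:hard} with $a=e^{\delta/2}$. The system has $O_\delta(e^{\delta/(2\beta)})$ tasks, which is eventually at most $e^{\delta/\beta}\le n$. Its utilization is at most $e^{-\delta/2}+o(1)$, so $U^*$ does not tend to $1$.
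\end{proof}

\begin{Corollary}[Optimal speedup factor]\label{cor:speed}
Let $s(n)$ be the least integer speed at which every feasible implicit-deadline system with at most $n$ tasks and $\beta\le1$ is schedulable. Then
\[
s(n)=(1+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
The upper bound needs only $U\le1$ and $\beta\le1$.
\end{Corollary}

\begin{proof}
Fix $0<\varepsilon\le1/4$ and let $n$ be large.

Take $s=\lceil(1+3\varepsilon)\ln n/\ln\ln n\rceil$. At speed $s$, both the utilization and the granularity are at most $1/s$. Moreover
\[
n^{(1+2\varepsilon)/s}\le(\ln n)^{(1+2\varepsilon)/(1+3\varepsilon)}=o(s).
\]
By Theorem~\ref{thm:bound}(a), $U^*(n,1/s)>1/s$, so speed $s$ suffices.

Now take any integer $1\le s\le(1-\varepsilon)\ln n/\ln\ln n$. Lemma~\ref{lem:hard} with $M=s$ and $a=5s$ gives at most $4(5s)^s\le n$ tolerances with $\sum_i1/k_i\le1/2$. The system with these tolerances and $C_i=D_i=T_i=m_i=1$ is not schedulable at speed $s$. It remains to show that it is feasible at speed $1$.

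Fix a release pattern and cut the jobs of $\tau_i$ into consecutive batches of $\lceil k_i/2\rceil$, ignoring an incomplete last batch. Any $k_i$ consecutive jobs contain a whole batch. Let each batch spread a unit weight evenly over its release instants. An instant receives at most $\sum_i2/k_i\le1$, so any $t$ batches involve at least $t$ instants. By Hall's theorem~\cite{Hall}, a possibly infinite family of finite sets with this property has distinct representatives. Serving in each batch the job released at its representative satisfies all constraints.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Sporadic releases let the environment hold a task at the edge of failure while it works on the others, and no choice of initial $k$-sequences prevents this. For $(1,k_i)$--firm unit jobs with a common deadline, a static partition with least-recently-served arbitration is an optimal response. For implicit deadlines and small granularity $\beta$, the capacity that can be guaranteed is governed by $\beta\ln n$. Nearly all of it is available when this quantity is small, and the fraction $n^{-(1+o(1))\beta}$ when it is large.

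\paragraph{Future work.}
Our test is exact only for $M$-systems with $m_i=1$, and we do not know the complexity of the case of arbitrary $m_i$. When $\beta\to0$ and $\beta\ln n$ tends to a positive constant, Theorem~\ref{thm:bound} keeps $U^*$ away from $0$ and $1$ but does not give its limit. For preemptive tasks with widely different periods, it would be interesting to know whether $\beta$ can be replaced by $\max_iC_i/T_i$.

\end{document}
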